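# The Percolation Limit of Fair Grading for Randomized Exams

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized exam, each of $n$ students answers $d$ questions drawn from a bank of $m$. Chen, Hartline and Zoeter measure the unfairness of a grading rule by its ex-post bias, and they analyze a maximum-likelihood rule for the Bradley-Terry-Luce model when $m\ll nd$. This paper determines how large the bank can be. For bounded i.i.d. merits and exams that are short relative to the class, some rule beats simple averaging by an unbounded factor if and only if $m=o(nd^2)$. This includes a range in which almost every assigned question is seen by only one student. When $nd^2/m$ tends to a constant, the optimal ratio to simple averaging is exactly the number of clusters per student in a bond percolation on the graph of students who share a question. For $nd\ll m\ll nd^2$ we find the exact trade-off between ex-post bias and variance. In that range the maximum-likelihood rule gives nearly every student the class average.

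## 1 Introduction

An instructor can keep students from sharing answers by drawing each exam from a large bank, and automatically generated questions make very large banks possible. The price is that some students draw harder exams than others. A grading rule can correct for this luck only if exams overlap, and overlap is what the large bank was meant to remove.

Chen, Hartline and Zoeter (2023) formalize this unfairness as *ex-post bias*: the squared gap between a student's expected grade under the realized assignment and her expected score on the whole bank. With $n$ students, $m$ active questions and $d$ questions per student, simple averaging has ex-post bias of order $1/d$. They propose a rule that estimates all abilities and difficulties by maximum likelihood. Its guarantee requires the number of students per question,
$$\lambda=nd/m,$$
to tend to infinity. They also ask how ex-post bias depends on $m$, and they study this exam design problem by simulation.

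When $\lambda$ is small, individual difficulties cannot be estimated, so one might expect fair grading to end at $m\approx nd$. We show that it extends further by a factor of $d$. The governing parameter is
$$\kappa=nd^2/m,$$
roughly the number of times that one student's questions appear on other exams.

**Results.** Let $\beta$ be the ex-post bias of a rule relative to simple averaging. Let $\nu$ be its variance, in explicit units of order $1/\kappa$. As $n,d\to\infty$ there are four regimes.

| Bank size | Best possible performance |
|---|---|
| $m=O(nd)$ | $\beta\to0$, with mean squared error $O(1/d)$ |
| $nd\ll m\ll nd^2$ | the frontier $\sqrt\beta+\sqrt\nu=1$ |
| $nd^2/m\to\kappa_0\in(0,\infty)$ | $\beta\to\chi(\kappa_0)\in(0,1)$ |
| $m\gg nd^2$ | $\beta\to1$, so simple averaging is optimal |

The main result is the third row (Theorems 5 and 9). Join two students if they share a question, and keep each edge with an explicit probability $\rho$ that depends on their abilities. Then $\chi$ is the limiting number of clusters per student.

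The function $\chi$ is linear up to the percolation threshold, fails to be analytic there, and eventually decays as $e^{-\Theta(\kappa)}$ (Corollary 12). So reducing ex-post bias to an $\varepsilon$ fraction takes $\Theta(\log(1/\varepsilon))$ shared questions per student, a number that does not grow with $d$.

The second row is Theorem 13. In that regime the ex-post bias of the maximum-likelihood rule tends to a positive constant (Theorem 15).

The lower bounds hold for all rules, including rules that know the merit distributions. The matching rules run in polynomial time and know only the range of the merits. Their analysis assumes short exams:
$$d^2=o(n)\quad\text{and}\quad d^4=o(m).\tag{1}$$
This holds if $m\ge n$ and $d=o(n^{1/4})$. For bounded $\kappa$ it says only that $d=o(\sqrt n)$.

**Illustrative Example.** The following informal calculation shows where percolation comes from. Two students of nearly equal ability share one question. Let $z_1,z_2$ be their luck, the amounts by which their expected averages exceed their benchmarks. These are essentially independent, with equal variances of order $1/d$.

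With some probability $\omega$, exactly one of the two solves the shared question. Given that event, the odds of who solves it do not depend on the difficulty. Comparing the outcome with the odds suggested by the two averages gives a statistic whose mean is proportional to $\omega(z_2-z_1)$. The statistic is very noisy, but ex-post bias sees only its mean. Adding a multiple of it to the first student's average changes her luck to
$$z_1+\tfrac12a\omega(z_2-z_1).$$

The rule cannot take $a=1/\omega$, because $\omega$ depends on the unknown difficulty. The best constant is $a=\mathbb E\omega/\mathbb E\omega^2$. It multiplies the ex-post bias by $1-\rho/2$, where $\rho=(\mathbb E\omega)^2/\mathbb E\omega^2$. We would get the same factor by pooling the two exams with probability $\rho$. We prove that this description is exact for a whole class and that no rule does better.

**Related Work.** The model, the random assignment and the fairness criterion are those of Chen, Hartline and Zoeter (2023). Entrywise guarantees for the sparse Rasch model were also obtained by Chen, Li, Ouyang and Xu (2023) and by Yang and Ma (2024, 2026). These works estimate individual difficulties, which requires $\lambda\to\infty$. Wang, Shah and Ravi (2020) treat bias as unfairness in pairwise comparisons. Beyhum, Dhaene, Pakel and Weidner (2026) reduce the bias of average effects in nonlinear panels. In both, the number of observations per parameter grows.

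The failure of maximum likelihood with few observations per parameter goes back to Neyman and Scott (1948). Removing a nuisance parameter by conditioning on a disagreement is due to Rasch (1960) and Andersen (1970), and Hahn (1997) proves the efficiency of conditional likelihood. Yang and Ma use this device to remove abilities, and we use it to remove difficulties.

Our lower bounds adapt the integration by parts behind the van Trees inequality (Gill and Levit, 1995), with test functions built from the difficulties. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove bias-variance trade-offs in other models.

Percolation gives one-sided bounds for inference on graphs in Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). Here it arises from an orthogonal expansion and gives the exact optimum. Our student graph is a random intersection graph, whose branching approximation is standard (Bloznelis, 2010). To our knowledge, neither the threshold $nd^2$ for grading nor the formula for the optimal bias has appeared before.

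## 2 Model

We use the infinite question bank of the exam design problem. The $m$ active questions have i.i.d. difficulties $b_j\sim\mu$. The $n$ students have i.i.d. abilities $u_i$ with density $\pi$. Both distributions are fixed and supported in $[0,\alpha]$. We assume that

- the support of $\mu$ has at least three points, and
- $\pi$ is absolutely continuous on $\mathbb R$, with $\int\pi'^2/\pi<\infty$.

The task assignment graph $G$ gives each student an independent uniform set of $d$ questions, independently of the merits. The answers $w_{ij}\in\{0,1\}$ are conditionally independent, with means $p_{ij}=f(u_i-b_j)$, where $f(x)=1/(1+e^{-x})$.

We write $\mathbb E_w$ for expectation over the answers alone, $\mathbb E_b$ for expectation over the difficulties alone, and $\|\cdot\|$ for the $L^2$ norm. Implied constants may depend on $\pi,\mu,\alpha$. All limits have $n,d\to\infty$.

**Definition 1 (Overlap Graph).** Two students are adjacent in the overlap graph if they share a question. A question is *private* if exactly one student holds it. The *$r$-ball* is the subgraph induced by the students within distance $r$ of student 1. It is *clean* if it is a tree and adjacent students in it share exactly one question.

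**Definition 2 (Benchmark and Grading Rule).** The benchmark of student $i$ is $t_i=T(u_i)$, where $T(u)=\int f(u-b)\,d\mu(b)$. A grading rule $g$ maps $G$ and the answers to a real grade $g_i$ for each student.

Randomized rules need no separate treatment, since averaging out their randomness keeps the bias and lowers the variance.

For a student $i$ and a set of students $C$, put
$$\sigma_i=T'(u_i),\qquad \tau_i^2=\operatorname{Var}_{b\sim\mu}f(u_i-b)=t_i(1-t_i)-\sigma_i,\qquad s_i=\frac{\sigma_i^2}{\tau_i^2},\qquad s(C)=\sum_{i\in C}s_i.$$
If a pair $e=(i,k)$ answers a question of difficulty $b$, the four outcomes have probabilities
$$(P_{11},P_{10},P_{01},P_{00})=\frac{(e^{u_i+u_k},\ e^{u_i+b},\ e^{u_k+b},\ e^{2b})}{(e^{u_i}+e^b)(e^{u_k}+e^b)}.\tag{2}$$
The pair disagrees with probability $\omega_e(b)=P_{10}+P_{01}$, and $P_{10}=\omega_e(b)f(u_i-u_k)$. Put
$$\Omega_e=\int\omega_e\,d\mu,\qquad a_e=\frac{\Omega_e}{\int\omega_e^2\,d\mu},\qquad \rho_e=\rho(u_i,u_k)=a_e\Omega_e\le1,$$
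$$\Psi_e=2f(u_i-u_k)-1,\qquad \iota_e=\Omega_ef'(u_i-u_k),\qquad I_i=\int\iota_{(i,k)}\,\pi(u_k)\,du_k.$$
With $c_0=e^{-2\alpha}/8$, the quantities $p_{ij},1-p_{ij},\sigma_i,\omega_e,\Omega_e,a_e,\rho_e,\iota_e,I_i$ all lie in $[c_0,1/c_0]$. By compactness, $\tau_i$ and $s_i$ are also bounded away from $0$ and $\infty$.

The two success probabilities $p,p'$ satisfy $p-p'=\omega_e\Psi_e$ and $(p-p')^2=\omega_e-p(1-p)-p'(1-p')$. Hence
$$t_i-t_k=\Omega_e\Psi_e,\qquad \Psi_e^2\!\int\!\omega_e^2\,d\mu=\Omega_e-\sigma_i-\sigma_k,\qquad \iota_e=\frac{\Omega_e(1-\Psi_e^2)}4.\tag{3}$$
In particular, $\Omega_e=2\sigma_i$ when $u_i=u_k$.

**Definition 3 (Relative Bias and Variance).** For a uniformly random student $i$,
$$\beta(g)=\mathbb E\left[\frac{(\mathbb E_wg_i-t_i)^2}{\tau_i^2/d}\right],\qquad \nu(g)=\mathbb E\left[\frac{(g_i-\mathbb E_wg_i)^2}{\sigma_i^2/(\kappa I_i)}\right].$$

Thus the expected average ex-post bias is $\Theta(\beta/d)$. The expected average *ex-post error* $\mathbb E(g_i-t_i)^2$ is $\Theta(\beta/d+\nu/\kappa)$. Our bounds on $\beta$ and $\nu$ hold for each student separately, so we prove them for student 1.

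Taking the average over the $m$ active questions as the benchmark would change $\sqrt\beta$ by $O(\sqrt{d/m})$. This affects none of our limits.

**Example 2.1 (Simple Averaging).** The rule $\mathrm{avg}_i=\frac1d\sum_jw_{ij}$ has $\beta=1$ and $\nu=O(\lambda)$, even conditionally on any $G$.

**Definition 4 (Cluster Density).** Take a Galton-Watson tree with Poisson$(\kappa)$ offspring and root 1. Give its vertices i.i.d. abilities from $\pi$, and keep each edge $e$ independently with probability $\rho_e$. Let $\mathcal C$ be the cluster of the root. Define
$$\chi(\kappa)=\mathbb E\big[1/|\mathcal C|\big],$$
with $1/\infty=0$ and $\chi(\infty)=0$.

## 3 Method

We describe two rules, a *tree rule* for bounded $\kappa$ and a *star rule* for $\kappa\to\infty$. Each first selects a part of the assignment graph. It then corrects the student's average using the shared questions in that part. We describe the grade of student 1; other students are graded in the same way.

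### 3.1 Frames

A *frame* is a forest on a set of students. Each edge has a *link*, a question held by both endpoints. Each student has $d'$ *own questions* from her exam. All these questions must be distinct. Frames are chosen from $G$ alone, so the merits in a frame remain independent with laws $\pi$ and $\mu$.

Each rule uses a local frame rooted at student 1, together with a training frame.

**Tree Frame.** Fix constants $r$ and $K$. If the $r$-ball is clean and has at most $K$ students, use it with $d'=d-K$.

**Star Frame.** Put
$$d'=\lfloor d/2\rfloor,\qquad \epsilon=\kappa^{-1/4}+d^{-1/2},\qquad K=\left\lfloor\frac{(1-\epsilon)\kappa}{1+2\lambda}\right\rfloor\le \frac d2.$$
Scan the other students in order. Accept a student if her exam meets the union of the exams of student 1 and the accepted students in exactly one question, and that question belongs to student 1 and is not yet a link. Make it a link. Stop after $K$ acceptances.

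**Training Frame.** Put $n'=\min(n,\lfloor m/d^2\rfloor)$ and $N=\lceil d\sqrt{n'}\rceil$. In the overlap graph of the first $n'$ students, take the components consisting of two students with exactly one common question. Discard those that hold a question of the local frame. Use $N$ of the remaining pairs, with the same $d'$ as the local frame.

If either frame cannot be found, the rule uses simple averaging.

### 3.2 Grading Rules

Let $x_i$ be the average score of student $i$ on her own questions. For an edge $e=(i,k)$ with link $j$, let $Y_e=w_{ij}-w_{kj}$ and $D_e=|Y_e|$. Edges of the local frame point away from the root.

Cut $[0,1]^2$ into $L^2$ equal square cells, where $L=\lceil N^{1/4}\rceil$. Let $\widehat\Phi(x,y)$ be the mean of $D_e$ over the training pairs whose scores fall in the cell of $(x,y)$, or $0$ if there are none. The *residual* of a local edge $e=(i,k)$ is
$$\Delta_e=\widehat\Phi(x_i,x_k)\,Y_e-(x_i-x_k)\,D_e.$$

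All other coefficients are read from $\widehat\Phi$ through (3). Let $[\cdot]$ denote truncation to $[c_0,1/c_0]$, and let division by zero return $1$. Put
$$\hat\Omega_e=[\widehat\Phi(x_i,x_k)],\qquad\hat\sigma_i=[\widehat\Phi(x_i,x_i)/2],\qquad\hat\Psi_e=(x_i-x_k)/\hat\Omega_e,$$
$$\hat\iota_e=\left[\frac{\hat\Omega_e(1-\hat\Psi_e^2)}4\right],\qquad\hat a_e=\left[\frac{\hat\Omega_e\hat\Psi_e^2}{\hat\Omega_e-\hat\sigma_i-\hat\sigma_k}\right],\qquad\hat s_i=\frac{\hat\sigma_i^2}{\max\{x_i(1-x_i)-\hat\sigma_i,\,1/d\}}.$$

**Tree Rule.** Let $C$ range over the subtrees of the tree frame that contain student 1. Write $E(C)$ for the edges of $C$ and $B(C)$ for the edges with exactly one endpoint in $C$. Write $C_k$ for $k$ together with its descendants in $C$. The grade is
$$g_1=x_1+\hat\sigma_1\sum_C\ \sum_{e=(i,k)\in E(C)}\frac{\hat s(C_k)}{\hat s(C)}\cdot\frac{\hat a_e\Delta_e}{2\hat\iota_e}\prod_{e'\in E(C)\setminus\{e\}}\hat a_{e'}D_{e'}\prod_{e'\in B(C)}(1-\hat a_{e'}D_{e'}).\tag{4}$$

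**Star Rule.** Let $\hat I$ be the mean of $\hat\iota_e$ over the $K$ edges, and put $\hat\gamma_e=\hat\sigma_1/(2\hat\Omega_e\hat I)$. Start with the grade $x_1$ and process the edges in order. If the current grade is within $1/(c_0^2K)$ of $0$ or $1$, stop. Otherwise add $\hat\gamma_e\Delta_e/K$. Since $|\hat\gamma_e\Delta_e|\le c_0^{-2}$, the grade stays in $[0,1]$.

## 4 Theory

We repeatedly use integration by parts. Since $\pi$ vanishes at $0$ and $\alpha$, every smooth function $A$ of the abilities satisfies
$$\mathbb E\big[\partial A/\partial u_i\big]=-\mathbb E\big[A\,\pi'(u_i)/\pi(u_i)\big].\tag{5}$$
The factor $\pi'(u_i)/\pi(u_i)$ has finite $L^2$ norm by assumption.

### 4.1 The Percolation Lower Bound

**Theorem 5 (Lower Bound).** *If $\kappa\to\kappa_0\in[0,\infty)$, then every sequence of grading rules satisfies $\liminf\beta\ge\chi(\kappa_0)$.*

The proof raises the abilities of all students in a subtree $C$ together. This moves the benchmark, so the expected grade of a fair rule must follow. We reweight the shared difficulties so that edges leaving $C$ never produce a disagreement. The grade can then follow only by responding to private questions, and that response creates ex-post bias. The reweightings for different $C$ are orthogonal, so their costs add.

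**Lemma 6 (Local Structure).** *Let $\kappa\to\kappa_0<\infty$ and fix $r$. With probability tending to 1 the $r$-ball is clean, and it converges in law to the Poisson$(\kappa_0)$ Galton-Watson tree cut at depth $r$. Moreover,*
$$\chi(\kappa_0)=\mathbb E\frac{s_1}{s(\mathcal C)}=\mathbb E\Big[\big(1-\tfrac12\deg_{\mathcal C}(1)\big)\mathbf 1_{|\mathcal C|<\infty}\Big].\tag{6}$$

*Proof.* Explore breadth first. To process a student, reveal her questions and all their holders. Suppose that at most $M$ students have been found and that none of the defects listed below has occurred.

The exams of unfound students are independent uniform subsets of the unexamined questions, of which there are at least $m-Md$. The current student has $d$ or $d-1$ unexamined questions. Since $d^2/m=\kappa/n\to0$, each unfound student holds one of them with probability $(1+o(1))d^2/m$. So the number of new students tends in law to Poisson$(\kappa_0)$.

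There are three possible defects:

- A new student holds two of these questions. This has probability $O(nd^4/m^2)$.
- Two new students hold the same one. This has probability $O(n^2d^3/m^2)$.
- Another student found earlier holds one. This has probability $O(Md^2/m)$.

All three probabilities tend to zero. The limiting tree cut at depth $r+1$ is finite, so letting $M\to\infty$ proves the first claim.

Now keep each edge $e$ of the overlap graph with probability $\rho_e$. If a cluster $C$ is a tree, each of $1/|C|$, $s_i/s(C)$ and $1-\deg_C(i)/2$ sums to $1$ over $i\in C$. By exchangeability, they have equal expectations at $i=1$ on the event that her cluster is a tree with at most $K$ students. Let $n\to\infty$ and then $K\to\infty$ to obtain (6). ∎

Consider a finite tree of students rooted at 1, with a distinct question on each edge. From now on $\omega_e$ is evaluated at the difficulty of that question. For a subtree $C\ni1$, define
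$$W_C=\prod_{e\in E(C)}a_e\omega_e\prod_{e\in B(C)}(1-a_e\omega_e),\qquad P_C=\prod_{e\in E(C)}\rho_e\prod_{e\in B(C)}(1-\rho_e).$$
Given the abilities, $P_C$ is the probability that $C$ is the percolation cluster of the root.

**Lemma 7 (Orthogonal Weights).** *We have*
$$\sum_CW_C=1,\qquad \mathbb E_bW_C=P_C,\qquad \mathbb E_b[W_CW_{C'}]=P_C\mathbf 1_{C=C'}.$$

*Proof.* The first equation is a polynomial identity in the numbers $a_e\omega_e$. It holds when they lie in $[0,1]$, where it sums a distribution over clusters, so it holds always.

By the choice of $a_e$, we have $\mathbb E_b[a_e\omega_e]=\mathbb E_b[(a_e\omega_e)^2]=\rho_e$. Therefore
$$\mathbb E_b[(1-a_e\omega_e)^2]=1-\rho_e,\qquad\mathbb E_b[a_e\omega_e(1-a_e\omega_e)]=0.$$
If $C\ne C'$, some edge lies inside one of them and on the boundary of the other. The remaining claims follow from the independence of the difficulties. ∎

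Call a vector $c=(c_{11},c_{10},c_{01},c_{00})$ *balanced* for $(i,k)$ if $c_{10}=e^{u_i-u_k}c_{01}$.

**Lemma 8 (Balanced Vectors).** *For every balanced $c$ there is a function $\eta(b)$ with $\sup|\eta|=O(\max_y|c_y|)$ and $\int\eta P_y\,d\mu=c_y$ for all four outcomes $y$. It depends continuously on $(c,u_i,u_k)$.*

*Proof.* By (2), $P_{11},P_{01},P_{00}$ are multiples of $1,e^b,e^{2b}$ over a common denominator. They are linearly independent in $L^2(\mu)$, because $\mu$ has at least three support points. Their Gram matrix is continuous in $(u_i,u_k)\in[0,\alpha]^2$, so its inverse is bounded. Choose $\eta$ in their span to satisfy these three equations. The fourth follows because both $c$ and $P(b)$ are balanced. ∎

*Proof of Theorem 5.* Fix $K$, and condition on a graph $G$ whose $K$-ball is a clean tree $\mathcal T$. Let $C$ range over its subtrees that contain 1 and have at most $K$ students. Every question held by a student of $C$ is either private or held by exactly the two endpoints of an edge in $E(C)\cup B(C)$. Write
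$$F=\mathbb E_wg_1,\qquad R=F-t_1,\qquad\partial_C=\sum_{i\in C}\partial/\partial u_i.$$

*Step 1: differentiate.* By independence across questions,
$$\mathbb E_b[FW_C]=\sum_wg_1(w)\prod_jc^j(w_{\cdot j}).$$
Here $c^j(y)$ is the $\mu$-integral of the probability of outcome $y$ on question $j$, multiplied by a weight. The weight is $a_e\omega_e$ on $E(C)$, $1-a_e\omega_e$ on $B(C)$, and $1$ elsewhere. Only three kinds of question contribute to $\partial_C$.

- Suppose $j$ is private to $i\in C$. Then $c^j=(t_i,1-t_i)$. Its derivative $(\sigma_i,-\sigma_i)$ is obtained by changing the weight to $\sigma_i(p_{ij}-t_i)/\tau_i^2$.
- Suppose $j$ lies on $(i,k)\in E(C)$. Then $c^j$ is balanced for all abilities. Since $\partial_C(u_i-u_k)=0$, the vector $\partial_Cc^j$ is balanced too.
- Suppose $j$ lies on $e\in B(C)$. Since $\int(1-a_e\omega_e)\omega_e\,d\mu=0$, we have $c^j_{10}=c^j_{01}=0$ for all abilities. Again $\partial_Cc^j$ is balanced.

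In the last two cases, Lemma 8 represents the derivative by a bounded weight. The product rule gives
$$\partial_C\mathbb E_b[FW_C]=\mathbb E_b[F(W_CS_C+\Xi_C)],\qquad S_C=\sum_{i\in C}\ \sum_{j\text{ private to }i}\frac{\sigma_i(p_{ij}-t_i)}{\tau_i^2}.$$
The function $\Xi_C$ does not depend on $g$, and $|\Xi_C|=O_{\mathcal T}(1)$. Using the same identity for $g\equiv1$, we obtain
$$\sigma_1P_C=\mathbb E_b[R(W_CS_C+\Xi_C)]-\partial_C\mathbb E_b[RW_C].\tag{7}$$

*Step 2: integrate.* Multiply (7) by $\varphi_C=\sigma_1/(\tau_1^2s(C))$, take expectations using (5), and sum over $C$. This gives
$$q:=\mathbb E\sum_CP_C\frac{s_1}{s(C)}=\mathbb E[R(U+V)],$$
where
$$U=\sum_C\varphi_CW_CS_C,\qquad V=\sum_C\Big(\varphi_C\Xi_C+W_C\,\partial_C\varphi_C+W_C\varphi_C\sum_{i\in C}\frac{\pi'(u_i)}{\pi(u_i)}\Big).$$
We have $\|V\|=O_{\mathcal T}(1)$.

*Step 3: use orthogonality.* The $W_C$ involve only shared difficulties, and the $S_C$ involve only private ones. Also $\mathbb E_bS_C^2\le d\,s(C)$. By Lemma 7,
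$$\|\tau_1U\|^2\le d\,\mathbb E\sum_C\tau_1^2\varphi_C^2P_C\,s(C)=dq.$$
Cauchy-Schwarz gives $q\le\|R/\tau_1\|\big(\sqrt{dq}+O_{\mathcal T}(1)\big)$. Hence $d\|R/\tau_1\|^2\ge q-o(1)$, uniformly over rules and over graphs with this ball.

Now average over $G$. Lemma 6 and Fatou's lemma give
$$\liminf\beta\ge\mathbb E\Big[\frac{s_1}{s(\mathcal C)}\mathbf 1_{|\mathcal C|\le K}\Big].$$
Let $K\to\infty$ and apply (6). ∎

### 4.2 Analysis of the Tree and Star Rules

**Theorem 9 (Upper Bounds).** *Assume (1).*

*(a) If $\kappa\to\kappa_0\in(0,\infty)$, then for every $\varepsilon>0$ there are $r$ and $K$ for which the tree rule has $\limsup\beta\le\chi(\kappa_0)+\varepsilon$.*

*(b) If $\kappa\to\infty$, the star rule has $\beta\to0$ and $\nu\le(1+o(1))(1+2\lambda)$.*

Lemma 10 shows that the frames exist. Lemma 11 shows that the mean of each residual measures the difference between two students' errors.

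**Lemma 10 (Existence of Frames).** *In both cases of Theorem 9, $N/d^2\to\infty$, and the probability that the local frame exists but the training frame does not tends to 0. In case (b), the star frame exists with probability tending to 1.*

*Proof.* By (1), $n'/d^2\to\infty$, so $d^2\ll N\ll n'$. Also $n'd^2/m$ lies between a positive constant and $1$.

Two given students share exactly one question with probability $(1+o(1))d^2/m$. The other students among the first $n'$ avoid both exams with probability at least $(1-2d^2/m)^{n'}$. So the number $X$ of candidate pairs has mean of order $n'$.

Let $X_{-i}$ be the count with student $i$ deleted. Then $|X-X_{-i}|$ is at most her degree, which has bounded second moment. The Efron-Stein inequality gives
$$\operatorname{Var}X\le\sum_i\mathbb E(X-X_{-i})^2=O(n').$$
So $X$ has order $n'$ with probability tending to 1. The local frame has at most $d^2$ questions, and each removes at most one pair. This leaves at least $N$ pairs.

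For the star, the union of exams in the scan has at most $d^2$ questions. Until the scan stops, each student is therefore accepted with conditional probability at least $(d-K)(d/m)(1-d^3/m)$. The corresponding binomial variable with $n-1$ trials has mean
$$M=\kappa(1-K/d)(1-o(1/d))\ge\kappa/3.$$
The definition of $K$ gives $K\le(1-\epsilon)\kappa(1-K/d)\le(1-\epsilon/2)M$ eventually. By Chebyshev's inequality, the scan fails with probability at most $4/(\epsilon^2M)\le12/\sqrt\kappa$. ∎

Condition now on a graph $G$ for which both frames exist. Let $\mathcal H$ be the $\sigma$-field generated by all merits and all answers except those on local links. Put $\zeta_i=(x_i-t_i)/\sigma_i$.

Given $u_i$, the count $d'x_i$ is Binomial$(d',t_i)$, so $\mathbb E\zeta_i^4=O(d^{-2})$. By Cauchy-Schwarz,
$$\|\xi\zeta_i\|=o(d^{-1/2})\quad\text{whenever $\xi$ is uniformly bounded and tends to 0 in probability.}\tag{8}$$

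**Lemma 11 (Calibration).** *The errors of $\hat\Omega_e,\hat\sigma_i,\hat\iota_e,\hat a_e,\hat s_i$ tend to zero in probability. For each local edge $e=(i,k)$,*
$$\big\|\mathbb E[\Delta_e\mid\mathcal H]-2\iota_e\omega_e(\zeta_k-\zeta_i)\big\|=o(d^{-1/2}).$$
*Both statements are uniform over $G$ and over the local frame.*

*Proof.* A local edge and the $N$ training pairs are i.i.d., with a law that does not depend on $G$. This gives the uniformity.

The map $T$ is a diffeomorphism from $\mathbb R$ to $(0,1)$. So we can write $\Omega_e=\Phi(t_i,t_k)$ and $\Psi_e=\Psi(t_i,t_k)$ with smooth $\Phi$ and $\Psi$. Modify $\Phi$ outside a neighborhood of $T([0,\alpha])^2$ so that it is $C^2$ on $[0,1]^2$.

*Step 1: the regression function.* For any function $h$, the binomial law gives
$$\mathbb E[(x_i-t_i)h(x_i)\mid u_i]=\frac{t_i(1-t_i)}{d'\sigma_i}\,\frac{\partial}{\partial u_i}\mathbb E[h(x_i)\mid u_i].$$
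By (5), $|\mathbb E[(x_i-t_i)h(x_i)]|=O(\|h(x_i)\|/d)$. Thus $\|\mathbb E[t_i-x_i\mid x_i]\|=O(1/d)$.

Now $\mathbb E[D_e\mid x_i,x_k]=\mathbb E[\Phi(t_i,t_k)\mid x_i,x_k]$. Taylor expansion around $(x_i,x_k)$ gives
$$\|\mathbb E[D_e\mid x_i,x_k]-\Phi(x_i,x_k)\|=O(1/d).$$

*Step 2: the cell averages.* We use the standard analysis of partition estimates (Györfi et al., 2002). Let $\bar\Phi$ be the conditional mean of $D_e$ given its cell. On a cell of probability $p>0$,
$$\mathbb E(\widehat\Phi-\bar\Phi)^2\le\mathbb E\frac1{\max\{1,\mathrm{Bin}(N,p)\}}\le\frac2{Np}.$$
Summing over cells, and using Step 1 and the Lipschitz continuity of $\Phi$, we get
$$\|\widehat\Phi(x_i,x_k)-\Phi(x_i,x_k)\|=O\Big(\frac L{\sqrt N}+\frac1L+\frac1d\Big)=o(d^{-1/2}).\tag{9}$$

The diagonal needs a separate bound. If $x_i$ lies in a grid interval $J$ with probability $p$, then the cell $J\times J$ has probability $p^2$. Hence
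$$\mathbb E|\widehat\Phi(x_i,x_i)-\bar\Phi(x_i,x_i)|\le L\sqrt{2/N}\to0.$$
For $x\in J$ we also have $|\bar\Phi(x,x)-\Phi(x,x)|=O\big(1/L+\mathbb E[|t_i-x_i|\mid x_i\in J]\big)$. Averaging over $J$ shows that $\widehat\Phi(x_i,x_i)-2\sigma_i\to0$ in probability.

Consistency of the coefficients now follows from (3) and continuous mapping. The limiting denominator in $\hat a_e$ is positive because $u_i\neq u_k$ almost surely.

*Step 3: the residual.* By (2),
$$\mathbb E[\Delta_e\mid\mathcal H]=\omega_e\big(\widehat\Phi(x_i,x_k)\Psi_e-(x_i-x_k)\big).$$
By (9) we may replace $\widehat\Phi$ by $\Phi$. Near $(t_i,t_k)$, equation (3) gives
$$\Phi(x,y)\Psi_e-(x-y)=\Phi(x,y)\big(\Psi_e-\Psi(x,y)\big).$$
So the left side vanishes at $(t_i,t_k)$ and has gradient $2\iota_e(-1/\sigma_i,\,1/\sigma_k)$ there. Its second derivatives are bounded on $[0,1]^2$. The Taylor remainder therefore has norm $O(1/d)$. ∎

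*Proof of Theorem 9.* Remainders of random variables below are in $L^2$.

(a) Given $\mathcal H$, the coefficients in (4) are fixed and the links are independent. Taking the conditional expectation replaces each $D_{e'}$ by $\omega_{e'}$ and each $\Delta_e$ by its conditional mean. There are boundedly many terms, with bounded coefficients. Lemma 11 and (8) give
$$\mathbb E[g_1\mid\mathcal H]=x_1+\sigma_1\sum_CW_C\sum_{(i,k)\in E(C)}\frac{s(C_k)}{s(C)}(\zeta_k-\zeta_i)+o(d^{-1/2}).$$
The inner sum telescopes to $\sum_{i\in C}s_i(\zeta_i-\zeta_1)/s(C)$. Put $z_i=\mathbb E_w\zeta_i$. Since $\sum_CW_C=1$ and $x_1=t_1+\sigma_1\zeta_1$,
$$\mathbb E_wg_1-t_1=\sigma_1\sum_CW_C\frac{\sum_{i\in C}s_iz_i}{s(C)}+o(d^{-1/2}).$$

Given the abilities, the $z_i$ are independent of each other and of the weights $W_C$. They have mean zero and variance $1/(d's_i)$. By Lemma 7, the relative bias conditional on $G$ is
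$$\frac d{d'}\,\mathbb E\sum_CP_C\frac{s_1}{s(C)}+o(1).$$
When a frame is missing, the conditional relative bias is $1$.

Let $\mathcal C_r$ be $\mathcal C$ cut at depth $r$. By Lemmas 6 and 10, $\limsup\beta$ is at most $\mathbb E[s_1/s(\mathcal C_r)]$ plus the probability that the Galton-Watson tree has more than $K$ vertices up to depth $r$. By (6), the first term decreases to $\chi(\kappa_0)$ as $r\to\infty$. Choose $r$ large, and then $K$ large.

(b) Here $K\to\infty$. Let $A_e$ indicate that the step for edge $e$ is executed. It is determined by $\mathcal H$ and the earlier links. Write $g_1=x_1+Z+M$, where
$$Z=\frac1K\sum_eA_e\hat\gamma_e\,\mathbb E[\Delta_e\mid\mathcal H],\qquad M=\frac1K\sum_eA_e\hat\gamma_e\big(\Delta_e-\mathbb E[\Delta_e\mid\mathcal H]\big).$$
Given $\mathcal H$, the partial sums of $M$ form a martingale with mean zero.

By Doob's inequality, the largest absolute partial sum of $M$ is $O(K^{-1/2})$. By Lemma 11, that of $Z$ is $O(d^{-1/2})$. Also $x_1-t_1\to0$, and $t_1\in[c_0,1-c_0]$. So the probability of stopping early tends to zero.

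Lemma 11 and the law of large numbers, conditional on $u_1$, give $\hat I-I_1\to0$ in probability. Hence $A_e\hat\gamma_e-\sigma_1/(2\Omega_eI_1)\to0$ in probability, uniformly in $e$. Put $v_e=\iota_e\omega_e/(\Omega_eI_1)$. Lemma 11 and (8) give
$$x_1+Z-t_1=\sigma_1\Big(\zeta_1+\frac1K\sum_{e=(1,k)}v_e(\zeta_k-\zeta_1)\Big)+o(d^{-1/2}).$$
Given $u_1$, the pairs $(v_e,v_e\zeta_k)$ are i.i.d. with mean $(1,0)$ and are independent of $\zeta_1$. The $v_e$ are bounded, so the bracket has norm $O((Kd)^{-1/2})$. Therefore
$$g_1=t_1+M+o(d^{-1/2}).$$
Since $\mathbb E_wM=0$, the conditional relative bias tends to zero.

For the variance, (3) and (9) show that $\Delta_e-\Omega_e(Y_e-D_e\Psi_e)\to0$. The variance of $\Omega_e(Y_e-D_e\Psi_e)$ given $\mathcal H$ is $4\Omega_e\iota_e\omega_e$. Orthogonality of martingale increments now gives
$$\mathbb E\big[M^2I_1/\sigma_1^2\big]=\frac1{K^2}\sum_e\big(\mathbb Ev_e+o(1)\big)=\frac{1+o(1)}K.$$
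The remainder $o(d^{-1/2})$ is negligible because $K\le d$. By Lemma 10, missing frames add $o(1)$ to $\beta$ and $o(\lambda)$ to $\nu$. Finally, $\kappa/K=(1+o(1))(1+2\lambda)$. ∎

Let $\mathcal R$ be the integral operator on $L^2(\pi)$ with kernel $\rho(u,u')$. Put $\bar\rho=\langle1,\mathcal R1\rangle$ and $\kappa_c=1/\|\mathcal R\|_{\mathrm{op}}$.

**Corollary 12 (Optimal Bias).** *Assume (1) and $\kappa\to\kappa_0\in[0,\infty]$. Then $\inf_g\beta(g)\to\chi(\kappa_0)$. Moreover:*

- *$\chi(\kappa)=1-\bar\rho\kappa/2$ for $\kappa\le\kappa_c$;*
- *$\chi(\kappa)>1-\bar\rho\kappa/2$ for $\kappa>\kappa_c$;*
- *$\chi(\kappa)\ge e^{-\kappa}$ for all $\kappa$, and $\chi(\kappa)\le e^{-c_0\kappa/2}$ for $\kappa\ge2/c_0$.*

*Proof.* The limit follows from Theorems 5 and 9, using simple averaging when $\kappa_0=0$.

The cluster $\mathcal C$ is the multitype Poisson branching process with kernel $\kappa\rho$. Let $\theta(u)$ be its survival probability when the root has ability $u$. Then $-\log(1-\theta)=\kappa\mathcal R\theta$. By (6) and Poisson thinning,
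$$\begin{aligned}\chi(\kappa)&=\langle1,1-\theta\rangle-\frac\kappa2\langle1-\theta,\mathcal R(1-\theta)\rangle\\&=1-\frac{\bar\rho\kappa}2+\int\Big(-\theta-\big(1-\tfrac\theta2\big)\log(1-\theta)\Big)\pi(u)\,du.\end{aligned}$$
The integrand vanishes at $\theta=0$. It is positive for $0<\theta<1$, because $-\log(1-\theta)>2\theta/(2-\theta)$. A Poisson branching process with a bounded symmetric kernel survives with positive probability exactly when its operator norm exceeds $1$ (Bollobás, Janson and Riordan, 2007, Section 6). This proves the first two items.

The root is isolated with probability at least $e^{-\kappa}$. Since $\rho\ge c_0$, the value $\chi(\kappa)$ is at most the extinction probability $y$ of a Poisson$(c_0\kappa)$ tree. For $c_0\kappa\ge2$ we have $y\le1/2$, and so $y=e^{-c_0\kappa(1-y)}\le e^{-c_0\kappa/2}$. ∎

### 4.3 The Bias-Variance Frontier

In the simulations of Chen, Hartline and Zoeter, ex-post bias falls sharply at little cost in variance. The next theorem locates the end of this phenomenon and gives the cost beyond it.

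**Theorem 13 (Frontier).** *For all $n,m,d$, every grading rule satisfies*
$$\sqrt\beta+\sqrt\nu\ \ge\ 1-O(\lambda+d^{-1/2}).$$
*Conversely, assume (1) and $nd\ll m\ll nd^2$. For each $y\in[0,1]$, the rule $(1-y)\,\mathrm{avg}+y\,\mathrm{star}$ has grades in $[0,1]$, and $(\sqrt\beta,\sqrt\nu)\to(1-y,\,y)$.*

*Proof.* Fix $G$ and the abilities. For a question $j$ of student 1, let $c^j(\cdot)=\int P(\cdot\mid b)\,d\mu(b)$ be the law of all answers to $j$. We write
$$\frac{\partial c^j(w_{\cdot j})}{\partial u_1}=\int\big(\eta_j(b)+\ell_j(b,w_{\cdot j})\big)P(w_{\cdot j}\mid b)\,d\mu(b),\qquad\mathbb E_b\eta_j=0,\quad\mathbb E_w\ell_j=0,$$
as follows.

- If $j$ is private, take $\eta_j=\sigma_1(p_{1j}-t_1)/\tau_1^2$ and $\ell_j=0$.
- If $j$ has exactly one other holder $k$, put $e=(1,k)$ and $q=f(u_1-u_k)$. Take $\ell_j=|w_{1j}-w_{kj}|(w_{1j}-q)$, which has variance $\iota_e$. Since $(c^j_{10},c^j_{01})=\Omega_e(q,1-q)$, the corresponding entries of $\partial c^j/\partial u_1-\ell_jc^j$ are $(q,1-q)\,\partial\Omega_e/\partial u_1$. This vector is therefore balanced, and its four entries sum to zero. Lemma 8 supplies a bounded $\eta_j$ with mean zero.
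- If $j$ has two or more other holders, take $\eta_j=0$ and $\ell_j=w_{1j}-p_{1j}$.

Let $H=\sum_j\eta_j$ and $\Lambda=\sum_j\ell_j$. With $F=\mathbb E_wg_1$ and $R=F-t_1$, the product rule gives
$$\sigma_1+\frac{\partial}{\partial u_1}\mathbb E_bR=\mathbb E_b\mathbb E_w[g_1(H+\Lambda)]=\mathbb E_b[RH]+\mathbb E_b\mathbb E_w[(g_1-F)\Lambda].$$
Divide by $\sigma_1$, apply (5), and average over $G$. We get
$$1=\mathbb E[R(H/\sigma_1+V)]+\mathbb E[(g_1-F)\Lambda/\sigma_1]$$
for a function $V$ of $u_1$ with $\|V\|=O(1)$.

The expected numbers of questions of the second and third kinds are at most $\kappa$ and $\kappa\lambda/2$. By independence across questions,
$$\|\tau_1H/\sigma_1\|^2\le d+O(\kappa),\qquad\mathbb E[\Lambda^2/I_1]\le\kappa+O(\kappa\lambda).$$
Cauchy-Schwarz now gives $1\le(\sqrt\beta+\sqrt\nu)(1+O(\lambda+d^{-1/2}))$, which proves the lower bound.

For the converse, simple averaging has $(\beta,\nu)\to(1,0)$. By Theorem 9(b) and the lower bound, the star rule has $(\beta,\nu)\to(0,1)$. Both $\sqrt\beta$ and $\sqrt\nu$ are seminorms of $g-t$, so the claim follows from the triangle inequality. ∎

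**Corollary 14 (Two Thresholds).** *Assume (1). Expected average ex-post bias $o(1/d)$ is achievable if and only if $m=o(nd^2)$. It is achievable together with ex-post error $O(1/d)$ if and only if $m=O(nd)$. Both statements remain true if grades must lie in $[0,1]$.*

*Proof.* The star rule gives both positive statements. If $\kappa$ is bounded along a subsequence, then Theorem 5 keeps $\beta$ away from zero along it. If $\lambda\to0$ along a subsequence, then error $O(1/d)$ forces $\nu=O(\lambda)\to0$, and Theorem 13 gives $\beta\ge1-o(1)$. ∎

### 4.4 Analysis of the Maximum-Likelihood Rule

We recall the rule of Chen, Hartline and Zoeter. Draw an arc $i\to j$ for each correct answer and an arc $j\to i$ for each incorrect one. The rule sets $h_{ij}=w_{ij}$ on assigned pairs. For other pairs it uses

- the maximum-likelihood prediction, if $i$ and $j$ are strongly connected;
- $1$, if there is a path only from $i$ to $j$;
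- $0$, if there is a path only from $j$ to $i$;
- the mean of the entries of row $i$ defined so far, if there is no path.

The grade is the mean of row $i$. Equivalently, it is the mean of $h_{ij}\in[0,1]$ over the questions joined to $i$ by a path in some direction.

**Theorem 15 (Collapse to the Class Average).** *If $nd\ll m\ll nd^2$, this rule satisfies*
$$\frac1n\sum_i\mathbb E(g_i-\bar t)^2\to0,\qquad\text{where }\bar t=\int T(u)\pi(u)\,du.$$
*Its expected average ex-post bias tends to $\operatorname{Var}_\pi T>0$, so $\beta=\Theta(d)$.*

*Proof.* We first find a large strongly connected component. Fix $\varepsilon\in(0,1/4)$, put $k=\lceil\varepsilon n\rceil$, and condition on the merits. Let $X$ and $X'$ be disjoint sets of $k$ students.

Draw the $kd$ questions of $X$ one at a time. Each draw is a new question, answered correctly, with conditional probability at least $(1-\lambda)c_0\ge c_0/2$. By the Chernoff bound, $X$ solves at least $c_0kd/4$ distinct questions, except with probability $e^{-c_0kd/16}$.

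Given this, each of the $kd$ draws of $X'$ is one of those questions, answered incorrectly, with conditional probability at least $c_0(c_0kd/4-d)/m$. So the probability that there is no path from $X$ to $X'$ is at most $e^{-cnd}+e^{-c\kappa n}$, for some $c=c(\varepsilon)>0$ and all large $n$. This is $o(4^{-n})$. With probability tending to 1, there is thus a path for every choice of $X$ and $X'$.

Order the students by a topological order of the strongly connected components. There is a path from one of the last $k$ students to one of the first $k$. Hence one component contains at least $n-2k$ students.

Let $i$ and $i'$ be students in this component, and let $j$ be private to $i'$. If $w_{i'j}=1$, then $i$ reaches $j$ and no arc leaves $j$. If $w_{i'j}=0$, then $j$ reaches $i$ and no arc enters $j$. In both cases $h_{ij}=w_{i'j}$.

The expected fraction of answers that lie on non-private questions is at most $\lambda\to0$. So the entries just identified account for all but a $2\varepsilon+o_P(1)$ fraction of the $nd$ answers. The grade averages at most $nd$ entries, since unassigned questions lie on no path. Every student in the component therefore receives the class average, up to $O(\varepsilon)+o_P(1)$.

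The class average tends to $\bar t$ in probability. Grades are bounded and $\varepsilon$ is arbitrary, so the first claim follows. By Jensen's inequality it also holds with $\mathbb E_wg_i$ in place of $g_i$, which gives the second. ∎

## 5 Conclusions

Fair grading does not require estimating the difficulty of any question. A few shared questions per student remove most of the ex-post bias, and the fraction that must remain is a percolation cluster density. Up to bank size $nd$, the correction keeps the error at the order of simple averaging. Between $nd$ and $nd^2$ it costs variance of order $m/(nd^2)$. Beyond $nd^2$ no rule asymptotically improves on simple averaging.

Our results are asymptotic, and they assume bounded i.i.d. merits. Condition (1) is needed only for the upper bounds, and we have not optimized it. The tree rule can give grades outside $[0,1]$, as the original definition of a grading rule allows. For grades confined to $[0,1]$ we have determined both thresholds and the frontier, but the exact constant at bounded $\kappa$ remains open. So does the exact frontier when $m$ is proportional to $nd$.
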